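# Limits of realizing spatial sparseness with adaptively sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chui, Lin, Zhang and Zhou derived a learning rate for $r$-smooth functions supported on $s$ of the $N^d$ cubes of a partition, from $m$ uniformly distributed samples. We determine how far this rate can be improved by any way of choosing the samples. For sequential sampling we find the minimax risk, up to constant factors, for all $m$, $N$ and $s$. For massive data we also find it when the samples are taken in $R+1$ batches, for every $R\ge1$. It equals the risk for known support plus a search cost of exact order $(s/m)\log\kappa\,\log^{(R)}\kappa$, where $\kappa=m/N^{2r+d}$ and $\log^{(R)}$ is the iterated logarithm. Two batches can therefore gain a power of $s/N^d$ over every fixed design, while no number of batches removes the factor $\log\kappa$. Deep ReLU nets of bounded depth attain these rates without logarithmic loss.

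## I. Introduction

Many signals in imaging and environmental monitoring are smooth and occupy a small, unknown part of their domain. Lin [12] modelled them as smooth functions that vanish outside $s$ of the $N^d$ cubes of a partition of $[0,1]^d$. Chui, Lin, Zhang and Zhou [7] asked how many samples are needed to exploit this feature. They proved that empirical risk minimization on deep ReLU nets, with sufficiently many uniformly distributed samples, has squared error at most a constant times
$$
\Big(\frac{m}{\log m}\Big)^{-\frac{2r}{2r+d}}\Big(\frac{s}{N^d}\Big)^{\frac{d}{2r+d}}. \tag{1}
$$
Later work gave further constructions of deep nets for this class [13], [14].

Under uniform sampling, all but a fraction $s/N^d$ of the data fall where the function vanishes. A learner who chooses the inputs can try to find the support first and then sample inside it. For smooth functions without sparseness, such choices do not improve the minimax rate [6]. For spatially sparse functions the gain is not obvious either. The function may be arbitrarily faint on its support, so the support cannot be identified.

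Our purpose is to find the exact gain. We prove a sampling theorem that covers every adaptive scheme and has a threshold at $m\asymp N^{2r+d}$. Above the threshold, the risk is the sum of the risk for known support and a nearly parametric search cost. We determine this cost, including its dependence on the number of batches in which the data are collected.

The main work is the lower bound. Within one cube, a given amount of energy can be spread over many low bumps or concentrated in a few high ones. There are logarithmically many such shapes, and we show that the costs of searching for them add up. We also show that the search must be finished before the last batch, because a function that has been detected still has to be estimated.

Section II states the sampling theorems and compares them with earlier work. Section III shows that deep ReLU nets realize them. Sections IV and V contain the proofs of the upper and lower bounds.

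## II. Sampling Theorem for Adaptively Collected Data

### A. Spatially sparse functions and sampling schemes

Let $\mathbb I^d=[0,1]^d$, $c_0>0$, and $r=u+v$ with $u\in\mathbb N_0$ and $0<v\le1$. As in [7], $Lip^{(r,c_0)}$ consists of the $u$ times differentiable functions on $\mathbb I^d$ whose partial derivatives of order $u$ are Hölder continuous with exponent $v$ and constant $c_0$.

Cut $\mathbb I^d$ into $N^d$ congruent cubes and let $1\le s\le N^d$. Denote by $\mathcal F$ the set of $f\in Lip^{(r,c_0)}$ with $\|f\|_\infty\le1$ that vanish outside some union $S$ of $s$ of these cubes.

Sampling at $x$ returns a fresh response $y$ whose law depends only on $x$, has mean $f(x)$, and satisfies
$$
\mathbf E\exp\{\lambda(y-f(x))\}\le e^{\lambda^2/2},\qquad\lambda\in\mathbb R. \tag{2}
$$
This covers responses with $|y|\le1$ and standard Gaussian noise, the two models used in [7].

A *scheme with $R$ batches* has an independent random seed. In each batch it chooses a finite list of points, with repetitions allowed, and receives their responses. The list, including its length, is a measurable function of the seed and the earlier responses. The scheme takes at most $m$ samples on every run and outputs a function $\hat f$. Define
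$$
\mathcal E_R=\inf\ \sup\ \mathbf E\|\hat f-f\|^2_{L^2(\mathbb I^d)},
$$
where the infimum is over these schemes and the supremum is over $f\in\mathcal F$ and response laws satisfying (2). Independent inputs from any fixed distribution form a scheme with one batch. We write $\mathcal E_\infty$ when the number of batches is unrestricted.

Throughout the paper,
$$
\delta=\frac{s}{N^d},\qquad \beta=\frac{2r}{2r+d},\qquad \kappa=\frac{m}{N^{2r+d}},\qquad\text{so that}\quad \delta m^{-\beta}=\frac sm\,\kappa^{1-\beta}. \tag{3}
$$
Put $\operatorname{Log}x=\max\{1,\log x\}$, let $\operatorname{Log}^{(R)}$ be its $R$-fold iterate, and set $\operatorname{Log}^{(\infty)}=1$. Since $\operatorname{Log}(Cx)\le C\operatorname{Log}x$ for $C\ge1$, induction gives
$$
\operatorname{Log}x\le C\operatorname{Log}x'\ \Longrightarrow\ \operatorname{Log}^{(R)}x\le C\operatorname{Log}^{(R)}x'\qquad(1\le R\le\infty). \tag{4}
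$$
The constants $C,c>0$, and those implied by $\asymp$, depend only on $r$, $d$ and $c_0$. In particular they do not depend on $R$.

### B. Sampling theorem for sequential schemes

Our first main result has no restriction on the data size.

**Theorem 1.** *For all $m,N\in\mathbb N$ and $1\le s\le N^d$,*
$$
\mathcal E_\infty\asymp
\begin{cases}
\delta\,\min\{\delta^{2r/d},\,m^{-\beta}\}, & \kappa\le1,\\[1ex]
\dfrac sm\operatorname{Log}\kappa+\delta\Big(\dfrac\delta m\Big)^{\beta}, & \kappa\ge1.
\end{cases} \tag{5}
$$

Every lower bound in this section holds for standard Gaussian noise alone, and also for responses $y\in\{-1,1\}$ alone. Two benchmarks help in reading (5).

**Proposition 1.** *Let $\kappa\ge1$.*

*(a) If $S$ is revealed in advance, the minimax risk is of order $\delta(\delta/m)^\beta$, for any number of batches.*

*(b) If $S$ is unknown, then $\mathcal E_1\ge c\,\delta m^{-\beta}$.*

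Thus $(s/m)\operatorname{Log}\kappa$ is the price of not knowing the support. Once $m$ passes $N^{2r+d}$, the risk falls almost like $1/m$, whatever the smoothness and dimension. By (3), it reaches the order in (a) exactly when $\kappa$ is at least of order $\delta^{-2r/d}(\operatorname{Log}(1/\delta))^{1+2r/d}$. From then on it is smaller than (1) by the factor $(\delta^2/\log m)^\beta$, and smaller than the risk of every fixed design by a factor of order $\delta^\beta$ or better.

The lower bound stated in [7, Theorem 1] for uniform inputs would make the gain from adaptivity look larger still. We do not rely on it. In Step 3 of the proof of [7, Lemma 11], the inputs that fall in $S$ are integrated against the uniform law on $\mathbb I^d$ rather than on $S$, which understates their information by the factor $\delta$.

### C. Sampling theorem for a limited number of batches

Massive data are rarely collected one point at a time. Our second main result gives the value of each additional batch.

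**Theorem 2.** *Let $R\ge1$ and $\kappa\ge\operatorname{Log}(1/\delta)$. Then*
$$
\mathcal E_{R+1}\asymp\frac sm\operatorname{Log}\kappa\;\operatorname{Log}^{(R)}\kappa+\delta\Big(\frac\delta m\Big)^{\beta}. \tag{6}
$$
*The lower bound holds for all $\kappa\ge1$. So does the upper bound if $\operatorname{Log}^{(R)}\kappa$ is replaced by $\operatorname{Log}^{(R)}\bar\kappa$, where $\bar\kappa=\max\{\kappa,\operatorname{Log}(1/\delta)\}$.*

The condition on $\kappa$ is much weaker than the massive-data condition of [7], which reads $\kappa\ge C^*\delta^{-1}\log m$. We do not determine the exact order for finite $R$ when $\kappa<\operatorname{Log}(1/\delta)$.

In the range $\operatorname{Log}(1/\delta)\le\kappa\le\delta^{-2r/d}$, the two theorems give $\mathcal E_{R+1}/\mathcal E_\infty\asymp\operatorname{Log}^{(R)}\kappa$. Hence $\log^*\kappa+O(1)$ batches are necessary and sufficient for the sequential rate there. Here $\log^*\kappa$ is the number of logarithms needed to bring $\kappa$ down to $1$.

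For example, take $d=r=2$, $s=N$ as for a pen stroke, and $m=N^8$. The condition of [7] holds for large $N$, and the squared errors are as follows.

| Sampling | Squared error |
|---|---|
| Uniform inputs, bound (1) | $\le CN^{-17/3}(\log N)^{2/3}$ |
| Best single batch | $\ge cN^{-19/3}$ |
| Two batches | $\asymp N^{-7}(\log N)^2$ |
| Three batches | $\asymp N^{-7}\log N\,\log\log N$ |
| Sequential | $\asymp N^{-7}\log N$ |
| Known support | $\asymp N^{-7}$ |

The closest results in nonparametric regression are [6] and [4]. Castro, Willett and Nowak [6] obtained gains from active learning for piecewise constant functions. Bull [4] obtained gains in local uniform norm, up to logarithms, for univariate functions whose fine-scale roughness is visible at coarser scales. We assume no such detectability.

For sparse vectors, distilled sensing [9] and the lower bounds of [5], [18] concern detection and support recovery at a prescribed minimal amplitude. Polynomial gains from interaction under block sparsity appear in [1], for other observation models. The conflict between sampling many points and sampling each point often is studied for biased coins in [10], where the bounds for unknown parameters match up to logarithms. Iterated logarithms are known to measure the cost of limited rounds in best-arm identification [2] and in sparse pure exploration [15]. To our knowledge, the rates (5) and (6) have not been obtained before.

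## III. Deep Nets in Realizing the Sampling Theorem

Let $\sigma(t)=\max\{t,0\}$. A deep ReLU net is a composition of affine maps with $\sigma$ applied coordinatewise between them. Its parameters are the weights and thresholds of these maps. The next theorem shows that requiring the output to be such a net costs only a constant factor.

**Theorem 3.** *The upper bounds in Theorems 1 and 2 are attained by schemes whose output is a deep ReLU net with at most $C$ layers and at most $C\lceil\delta^\beta m^{1-\beta}\rceil$ nonzero parameters, each bounded in modulus by $Cm^C$.*

The net combines the localized approximation of [7, Proposition 1] with the product gates of [16]. It is built explicitly from the data, as in the constructive approach of [14], rather than by empirical risk minimization. As in [7], the scheme is tuned with knowledge of $N$, $s$, $r$ and $c_0$.

## IV. Upper Bound Estimates

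### A. Local polynomials

The *nodes* of a cube are the images of $\{\frac1{u+2},\dots,\frac{u+1}{u+2}\}^d$ under the dilation and translation that map $\mathbb I^d$ onto it. Cut a cube $Q\subseteq\mathbb I^d$ into $J^d$ cells of side $h$. The *$J$-grid* of $Q$ consists of the $(u+1)^dJ^d$ nodes of these cells.

For a vector $\mathbf y$ indexed by the grid, let $\|\mathbf y\|_*^2$ be the average of its squared entries. Let $\mathcal I\mathbf y$ be its cellwise interpolant of degree at most $u$ in each variable. Write $\mathbf f_Q$ for the vector of values of $f$ on the grid.

**Lemma 1.** *There is a constant $C_0\ge1$ such that the following hold for all $f\in\mathcal F$.*

*(i) $\|f-\mathcal I\mathbf y\|^2_{L^2(Q)}\le C|Q|\,(h^{2r}+\|\mathbf y-\mathbf f_Q\|_*^2)$.*

*(ii) If $f$ vanishes on at least half the volume of a cube $B\subseteq\mathbb I^d$ of side $h$, then $|f|\le C_0h^r$ on $B$.*

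*(iii) $\|f\|_\infty\le H:=C_0(2\delta)^{r/d}$.*

*Proof.* On a cube of side $h$, $f$ is within $Ch^r$ of its Taylor polynomial $p$ of degree $u$. Interpolation reproduces $p$, and the Lagrange basis is bounded independently of $h$. This gives (i).

The Remez inequality [3] states that $\sup_B|p|\le C(u,d)\sup_E|p|$ for measurable $E\subseteq B$ with $|E|\ge|B|/2$. Applying it to the zero set of $f$ gives (ii).

If $\delta\le1/2$, every point lies in a sub-cube of volume $2\delta$, and (ii) gives (iii). If $\delta>1/2$, then $H\ge1$. ∎

### B. Screening the cubes

The next procedure combines two known devices. It spends equal effort on geometrically spaced trade-offs between the number of points and the accuracy at each point, which is Levin's work investment strategy (see [8, Chapter 8]). It eliminates points on a tower-type schedule, as in [2].

**Lemma 2.** *Consider $G$ blocks of $n$ points each, and let $\theta_Q\in[-1,1]^n$ be the vector of mean responses in block $Q$. Let $0<\epsilon\le1$ and $1\le R\le\infty$. Let $\bar s\in\{1,\dots,G\}$ and $\alpha=\bar s/G$. Suppose that all but at most $\bar s$ blocks are quiet, meaning $\|\theta_Q\|_\infty\le\epsilon$. There is a procedure with at most $R$ batches and at most*
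$$
C_1G\epsilon^{-2}\operatorname{Log}n\,\big[\operatorname{Log}^{(R)}(n/\alpha)+\alpha\operatorname{Log}(n/\alpha)\big] \tag{7}
$$
*samples that selects at most $2\bar s$ blocks and satisfies, for every block $Q$,*
$$
\|\theta_Q\|_*^2\;Pr\{Q\text{ is not selected}\}\le C\epsilon^2. \tag{8}
$$

*Proof.* We may decrease $R$ until it is at most the first $j\ge1$ with $\operatorname{Log}^{(j)}(n/\alpha)=1$, since this does not change (7). Put $\ell_j=\operatorname{Log}^{(R+1-j)}(n/\alpha)$ for $1\le j\le R$. Then
$$
\ell_j\ge1,\qquad \ell_{j+1}\le e^{\ell_j},\qquad n/\alpha\le e^{\ell_R},\qquad \ell_{j+1}=e^{\ell_j}\ge2\ell_j\quad(2\le j<R). \tag{9}
$$

*Step 1: The procedure.* Let $K\ge0$ be the least integer with $4^K\ge\min\{n,\epsilon^{-2}\}$. For each block and each level $k=0,\dots,K$, draw $4^k$ independent uniform points of the block, called *probes*. There is one exception: if $4^K\ge n$, choose the $4^K$ probes of level $K$ so that they include every point of the block.

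Let $t_k=\lceil4^{-k}\epsilon^{-2}\rceil$. In batch $j$, sample every surviving probe of level $k$ exactly $t_k\lceil\ell_j\rceil$ times. Its *score* is the modulus of the average of these responses, divided by $2^k\epsilon$.

If $j<R$, retain at each level $k$ the $\bar s4^k+\lfloor G4^k/\ell_{j+1}^2\rfloor$ highest-scoring probes among all blocks, or all of them if there are fewer. After batch $R$, give each block the highest score of its probes in that batch, or $0$ if it has none. Select the $\min\{2\bar s,G\}$ highest-scoring blocks. Ties are broken by a fixed rule.

We have $4^kt_k\le5\epsilon^{-2}$. By (9), the number of samples is at most
$$
10(K+1)G\epsilon^{-2}\Big[\ell_1+\sum_{j=2}^R(\alpha\ell_j+\ell_j^{-1})\Big]\le10(K+1)G\epsilon^{-2}\,[\ell_1+2\alpha\ell_R+2].
$$
Since $4^K\le4n$, this proves (7).

*Step 2: A strong probe exists.* Fix $Q$ and define $z\ge0$ by $\|\theta_Q\|_*^2=z^4\epsilon^2$. If $z\le12$, then (8) is trivial, so assume $z>12$. In particular $Q$ is not quiet.

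Let $p_k$ be the fraction of points of $Q$ whose mean has modulus at least $z2^k\epsilon$. A level-$k$ probe at such a point is called *strong*.

If $p_K>0$, then $2^K\epsilon<1$. This forces $4^K\ge n$, so a strong probe surely exists. If $p_K=0$, grouping the points dyadically by the size of their means gives
$$
z^4\epsilon^2\le z^2\epsilon^2\Big(1+4\sum_{k<K}4^kp_k\Big).
$$
The probability that there is no strong probe is then at most $\exp(-\sum_{k<K}4^kp_k)\le e^{-z^2/8}$.

*Step 3: It survives.* Condition on the probes and fix a strong one, of level $k$. In batch $j$, given the past, (2) shows that each of the following events has probability at most $w_j=2e^{-\ell_jz^2/32}$:

- the strong probe scores below $z/2$;
- a given probe of a quiet block scores at least $z/2$.

Suppose the strong probe scores at least $z/2$ in batch $j<R$ but is not retained. Then more than $G4^k/\ell_{j+1}^2$ level-$k$ probes of quiet blocks score at least $z/2$. By Markov's inequality this has probability at most $\ell_{j+1}^2w_j\le e^{2\ell_j}w_j$.

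Suppose it scores at least $z/2$ in batch $R$ but $Q$ is not selected. Then at least $\bar s$ probes of quiet blocks score at least $z/2$. There are at most $6Gn$ probes in all, so this has probability at most $6(n/\alpha)w_R\le6e^{\ell_R}w_R$.

Using $z^2>128$ and (9), we obtain
$$
Pr\{Q\text{ is not selected}\}\le e^{-z^2/8}+14\sum_{j=1}^Re^{-\ell_jz^2/64}\le43e^{-z^2/64}.
$$
Since $z^4e^{-z^2/64}$ is bounded, (8) follows. ∎

### C. Proof of the upper bounds in Theorems 1 and 2

By Lemma 1(iii), the zero estimator has risk at most $\min\{\delta,C\delta^{1+2r/d}\}$. This proves all the upper bounds when $m$ is bounded by a constant, so we assume that $m$ is large. For $\kappa<1$ it also leaves only the bound $C\delta m^{-\beta}$ to be proved.

We work with a partition of $\mathbb I^d$ into $G=(N')^d$ cubes, at most $s'$ of which are called *heavy*.

*Case A: $\kappa\ge1$ and $1\le R\le\infty$.* Take $N'=N$ and $s'=s$, and call the cubes of $S$ heavy. Let $\bar s=\max\{s,\lceil G\bar\kappa^{-1/\beta}\rceil\}$. Then $\alpha=\bar s/G$ satisfies
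$$
\max\{\delta,\bar\kappa^{-1/\beta}\}\le\alpha\le\delta+\bar\kappa^{-1/\beta}. \tag{10}
$$

*Case B: $\kappa<1$ and $R=\infty$.* Take $N'=\lfloor m^{1/(2r+d)}\rfloor$, and call a cube heavy if $S$ covers more than half of it. There are at most $s'=\min\{G,\lfloor2\delta G\rfloor\}$ heavy cubes. On the others, $|f|\le C_0(N')^{-r}$ by Lemma 1(ii). If $s'=0$, then $\delta^{2r/d}\le Cm^{-\beta}$ and the zero estimator suffices. Otherwise take $\bar s=s'$, so that $\alpha=\bar s/G$ lies in $[\delta,2\delta]$.

Put $\kappa'=m/(N')^{2r+d}$. In both cases
$$
\kappa'\ge1,\qquad s'\le2\delta G,\qquad \alpha\ge\delta,\qquad\alpha\operatorname{Log}(1/\delta)\le2, \tag{11}
$$
and in Case B also $\kappa'\le2^{2r+d}$.

*Step 1: Screening.* The blocks are the $J_0$-grids of the $G$ cubes, where $J_0=\lceil(\kappa')^{1/(2r)}\rceil$. Thus $n=(u+1)^dJ_0^d$. Set
$$
\epsilon^2=C_2\,\frac Gm\operatorname{Log}n\,\big[\operatorname{Log}^{(R)}(n/\alpha)+\alpha\operatorname{Log}(n/\alpha)\big],\qquad C_2=\max\{2C_1,2^{2r+d}C_0^2\}.
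$$
We will construct a scheme with $R+1$ batches such that
$$
\mathbf E\|\hat f-f\|_2^2\le C\delta\,\big(\epsilon^2+(\alpha/m)^\beta\big). \tag{12}
$$
If $\epsilon>1$, the zero estimator does this, so let $\epsilon\le1$.

Since $(N')^{-2r}=\kappa'G/m$, we have $|f|\le\epsilon$ on every cube that is not heavy. Hence Lemma 2 applies, and it uses at most $m/2$ samples. Moreover $(N'J_0)^{-2r}\le G/m\le\epsilon^2$, so Lemma 1(i) with $\mathbf y=0$ gives
$$
\|f\|^2_{L^2(Q)}\le CG^{-1}(\epsilon^2+\|\theta_Q\|_*^2).
$$
By (8), the expected integral of $f^2$ over the unselected heavy cubes is at most $Cs'\epsilon^2/G\le C\delta\epsilon^2$. The integral of $f^2$ over the cubes that are not heavy is at most $|S|\epsilon^2=\delta\epsilon^2$.

*Step 2: Estimation.* Let
$$
J=\lceil(\kappa'/\alpha)^{1/(2r+d)}\rceil,\qquad h=\frac1{N'J},\qquad \nu=(u+1)^dJ^d,\qquad t=\Big\lfloor\frac{m}{4\bar s\nu}\Big\rfloor.
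$$
Then $h^{2r}\asymp(\alpha/m)^\beta$ and $m/(\bar s\nu)\asymp h^{-2r}\ge m^\beta$. As $m$ is large, $t\asymp h^{-2r}$ and $\nu t\asymp m/\bar s$.

In the last batch, sample each point of the $J$-grid of each selected cube $t$ times. This takes at most $m/2$ samples. Let $\mathbf y_Q$ be the vector of averages, and let $w_Q=\|\mathbf y_Q-\mathbf f_Q\|_*$.

*Keep* the $2s'$ selected cubes with the largest $\|\mathbf y_Q\|_*$, or all of them if there are fewer. For a kept cube, let $\hat{\mathbf y}_Q$ be $\mathbf y_Q$ with its entries truncated to $[-H,H]$. For every other cube, let $\hat{\mathbf y}_Q=0$. Output $\hat f=\mathcal I\hat{\mathbf y}_Q$ on each $Q$.

Let $\mathcal U$ consist of the kept cubes and the selected heavy cubes, so $|\mathcal U|\le3s'$. For a kept cube, $\|\hat{\mathbf y}_Q-\mathbf f_Q\|_*\le w_Q$ by Lemma 1(iii).

Selected cubes can be discarded only in Case A. Then $f=\hat f=0$ on the selected cubes outside $\mathcal U$. If any cube is discarded, at least $s$ kept cubes carry $f=0$. So we can assign to each discarded heavy cube $Q$ its own kept cube $Q'$ with $f=0$, and
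$$
\|\mathbf f_Q\|_*\le w_Q+\|\mathbf y_Q\|_*\le w_Q+\|\mathbf y_{Q'}\|_*=w_Q+w_{Q'}.
$$
In both cases, Lemma 1(i) therefore bounds the squared error on the selected cubes by
$$
C\delta h^{2r}+CG^{-1}\sum_{Q\in\mathcal U}w_Q^2. \tag{13}
$$

Condition on Step 1. By (2), each entry $\xi$ of $\mathbf y_Q-\mathbf f_Q$ satisfies $\mathbf Ee^{t\xi^2/4}\le\sqrt2$. The entries are independent, so $\mathbf Ee^{\nu tw_Q^2/4}\le e^\nu$. With $\lambda=4(\nu+\log(1/\delta))/(\nu t)$, the inequality $x_+\le e^x$ gives $\mathbf E(w_Q^2-\lambda)_+\le4\delta/(\nu t)$. Hence, by (11),
$$
\mathbf E\sum_{Q\in\mathcal U}w_Q^2\le3s'\lambda+\frac{4\delta G}{\nu t}\le C\delta G\Big(h^{2r}+\frac Gm\,\alpha\operatorname{Log}(1/\delta)\Big)\le C\delta G\,(h^{2r}+\epsilon^2).
$$
Together with (13) and Step 1, this proves (12).

*Step 3: Conclusion.* In Case B, $n\le C$ and $R=\infty$. So $\epsilon^2\le CG/m\le Cm^{-\beta}$, and (12) is at most $C\delta m^{-\beta}$.

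In Case A, $\operatorname{Log}n\le C\operatorname{Log}\kappa$. By (10) and (4), $\operatorname{Log}^{(R)}(n/\alpha)\le C\operatorname{Log}^{(R)}\bar\kappa$. Also
$$
\alpha\operatorname{Log}n\operatorname{Log}(n/\alpha)\le C(\operatorname{Log}\kappa)^2\,\alpha\operatorname{Log}(1/\alpha)\le C\kappa^{1-\beta}\alpha^\beta,
$$
and $\kappa^{1-\beta}\alpha^\beta\le\kappa^{1-\beta}\delta^\beta+1$ by (10). With (3), the bound (12) becomes
$$
\mathbf E\|\hat f-f\|_2^2\le C\,\frac sm\operatorname{Log}\kappa\operatorname{Log}^{(R)}\bar\kappa+C\delta(\delta/m)^\beta.
$$
This completes the proof of the upper bounds in both theorems. ∎

For the upper bound in Proposition 1(a), run Step 2 alone on the cubes of $S$, with $\bar s=s$, and use $\mathbf Ew_Q^2\le1/t$ in (13).

### D. Proof of Theorem 3

We use the following product gates, obtained by iterating [16, Lemma A.3]; see also [7, Lemma 3]. For every $l\in\mathbb N$ and $\vartheta>0$ there is $C'$ with this property. For each $0<\omega<1/2$, the product $t_1\cdots t_l$ is approximated within $\omega$ on $[-1,1]^l$ by a ReLU net with at most $C'$ layers and $C'\omega^{-\vartheta}$ nonzero parameters, bounded by $C'\omega^{-C'}$.

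The zero estimator is a net, so consider $\hat f$ from Step 2. Let $W=\lceil\delta^\beta m^{1-\beta}\rceil$. By (11), $\hat f$ is supported on at most $2s'J^d\le4\delta h^{-d}\le CW$ cells, of total volume at most $4\delta$. On such a cell $B$, with lower corner $a_B$,
$$
\hat f(x)=H'\sum_{\mathbf k\in\{0,\dots,u\}^d}c_{B,\mathbf k}\Big(\frac{x-a_B}h\Big)^{\mathbf k},\qquad|c_{B,\mathbf k}|\le1,\quad H'=CH.
$$

Put $\omega=W^{-r/d}/4$ and $\tau=\omega^2$. Following [7], define
$$
\mathcal T(t)=\frac{\sigma(t)-\sigma(t-\tau)-\sigma(t-1+\tau)+\sigma(t-1)}\tau,\qquad
\chi_B(x)=\sigma\Big(\sum_{j=1}^d\mathcal T\Big(\frac{x^{(j)}-a_B^{(j)}}h\Big)-d+1\Big).
$$
Then $0\le\chi_B\le1$, and $\chi_B$ vanishes off the interior of $B$. It equals $1$ on all but a fraction $2d\tau$ of $B$.

Let $c_{\mathbf k}(x)=\sum_Bc_{B,\mathbf k}\chi_B(x)$, which lies in $[-1,1]$. Let $\zeta(x)$ be the result of applying $t\mapsto\sigma(t)-\sigma(t-1)$ to each coordinate of $(x-\sum_Ba_B\chi_B(x))/h$. Let $\Pi_{\mathbf k}(c,\zeta)$ be a product gate for $c\,\zeta^{\mathbf k}$ with accuracy $\omega$ and $\vartheta=d/r$. Define
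$$
\tilde f(x)=H'\sum_{\mathbf k}\big[\Pi_{\mathbf k}(c_{\mathbf k}(x),\zeta(x))-\Pi_{\mathbf k}(0,\zeta(x))\big].
$$
This is a net of bounded depth with at most $CW$ nonzero parameters. They are bounded by $Cm^C$, because $W\le m$ and $1/\alpha\le G\le m$.

Off the cells, $\tilde f=0$. Everywhere, $|\tilde f-\hat f|\le CH$. Where some $\chi_B$ equals $1$, $|\tilde f-\hat f|\le CH\omega$. Hence
$$
\|\tilde f-\hat f\|_2^2\le C\delta H^2\omega^2\le C\delta(\delta/W)^{2r/d}\le C\delta(\delta/m)^\beta.
$$
So $\tilde f$ also satisfies (12). This completes the proof of Theorem 3. ∎

## V. Proof of the Lower Bounds

### A. A finite-dimensional problem

Consider $n$ *arms* with means $\theta\in\mathbb R^n$. A query of arm $i$ returns a fresh $\mathcal N(\theta_i,1)$ variable. A *strategy* uses an independent seed and makes a bounded number of queries, in batches. Let $T_i$ be the number of queries of arm $i$, let $Y_i$ be the sum of their responses, and let $T=\sum_iT_i$.

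The law $P_\theta$ of the seed and the responses satisfies
$$
\frac{dP_\theta}{dP_0}=\prod_{i=1}^nL_i(\theta_i),\qquad L_i(\mu)=\exp(\mu Y_i-\mu^2T_i/2). \tag{14}
$$
The same formula holds for the history up to a given query or up to the end of a given batch. If $\theta_i=0$, Wald's identities give $\mathbf E_\theta Y_i=0$ and $\mathbf E_\theta Y_i^2=\mathbf E_\theta T_i$.

Suppose now that $\theta$ is random, with independent coordinates in $\{0,\mu\}$. Let $P^{i,0}$ and $P^{i,1}$ be the laws of the history given $\theta_i=0$ and $\theta_i=\mu$. Then
$$
\frac{dP^{i,1}}{dP^{i,0}}=L_i(\mu),\qquad KL(P^{i,0}\|P^{i,1})=\frac{\mu^2}2\,\mathbf E^{i,0}T_i. \tag{15}
$$
We will use Pinsker's inequality $TV\le\sqrt{KL/2}$ [17].

The next lemma is the key estimate. It says that the chances of collecting strong evidence at different amplitudes are all paid for from one budget.

**Lemma 3.** *Let $\epsilon>0$, $\mu_k=2^k\epsilon$, $A\ge e$ and $1\le R\le\infty$. For every strategy with at most $R$ batches and every arm $i$,*
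$$
\sum_{k\in\mathbb Z}\mu_k^{-2}\,\mathbf E_0\big[L_i(\mu_k)\,\mathbf 1\{L_i(\mu_k)>A\}\big]\le\frac{C\,\mathbf E_0T_i}{\operatorname{Log}^{(R)}A}, \tag{16}
$$
*where $C$ is an absolute constant.*

*Proof.* Let $P^\mu$ be the law when $\theta_i=\mu$ and all other means are $0$. The expectation on the left of (16) equals $P^{\mu_k}\{L_i(\mu_k)>A\}$. Put $\ell=\operatorname{Log}^{(R)}A$.

*Case 1: $\ell=1$.* For a standard normal $Z$ and $a,\mu>0$,
$$
Pr\{Z+\mu\ge a\}=\mathbf E\big[e^{\mu Z-\mu^2/2}\mathbf 1\{Z\ge a\}\big]\le2e^{\mu a}Pr\{Z\ge a\}. \tag{17}
$$
Indeed, given $Z\ge a$, the variable $Z-a$ has density proportional to $e^{-aw}e^{-w^2/2}$ on $w>0$. It is therefore stochastically smaller than $|Z|$, and $\mathbf Ee^{\mu|Z|}\le2e^{\mu^2/2}$.

List the queries one at a time. Let $Y(t)$ be the sum of the responses of arm $i$ among the first $t$ queries, and let $M=\max_{t\ge0}Y(t)$. If $L_i(\mu)>A\ge e$, then $M\ge1/\mu$.

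Let $\eta$ be the first $t$ with $Y(t)\ge1/\mu$. Suppose that $\eta\ge t$ and that query $t$ is on arm $i$, and put $a=1/\mu-Y(t-1)>0$. The likelihood ratio of the first $t-1$ queries is then at most $e^{\mu Y(t-1)}=e^{1-\mu a}$. So (17) gives $P^\mu\{\eta=t\}\le2e\,P_0\{\eta=t\}$.

Summing over $t$ and $k$ and applying Doob's $L^2$ inequality, we bound the left side of (16) by
$$
2e\,\mathbf E_0\sum_k\mu_k^{-2}\mathbf 1\{\mu_k^{-1}\le M\}\le\frac{8e}3\,\mathbf E_0M^2\le\frac{32e}3\,\mathbf E_0T_i.
$$

*Case 2: $\ell>1$.* Now $R$ is finite. Put $b_0=0$ and $b_j=\operatorname{Log}^{(R+1-j)}A$ for $1\le j\le R$. Then $b_1=\ell$, $b_R=\log A$, and $b_j=e^{b_{j-1}}\ge2b_{j-1}$ for $j\ge2$.

Let $\Lambda_j$ be the value of $\log L_i(\mu)$ after $j$ batches, with $\Lambda_0=0$. If $\Lambda_R>b_R$, consider the first $j$ with $\Lambda_j>b_j/2$. It satisfies
$$
\Lambda_{j-1}\le b_{j-1}/2,\qquad\Lambda_j-\Lambda_{j-1}>b_j/4. \tag{18}
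$$

Let $\tau_j$ be the number of queries of arm $i$ in batch $j$. It is determined by the past. Given the past, under $P^\mu$ the increment in (18) is $\mathcal N(w/2,w)$ with $w=\mu^2\tau_j$. It exceeds $b_j/4$ with probability at most $C\min\{1,(w/b_j)^2\}$. This is trivial for $w>b_j/4$, and for $w\le b_j/4$ it follows from the fourth moment and $b_j\ge1$.

On the first event in (18), the likelihood ratio of the past is at most $e^{b_{j-1}/2}$. Therefore
$$
P^\mu\{L_i(\mu)>A\}\le C\sum_{j=1}^Re^{b_{j-1}/2}\,\mathbf E_0\min\{1,(\mu^2\tau_j/b_j)^2\}.
$$
Summing two geometric series gives $\sum_k\mu_k^{-2}\min\{1,(\mu_k^2x)^2\}\le3x$ for $x\ge0$. So the left side of (16) is at most
$$
C\sum_{j=1}^R\frac{e^{b_{j-1}/2}}{b_j}\,\mathbf E_0\tau_j.
$$
The coefficient equals $1/\ell$ for $j=1$. For $j\ge2$ it equals $e^{-b_{j-1}/2}\le e^{-\ell/2}\le1/\ell$. Since $\sum_j\tau_j=T_i$, (16) follows. ∎

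We now pass from one arm to the estimation of a vector. Splitting the information in a mixture into contributions of single arms is also the approach of [11], there for one known amplitude.

**Lemma 4.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $K\ge15$ be an integer, $n\ge2^{9K}$, $V>0$, $1\le R\le\infty$, and*
$$
\epsilon^2=c_1K\operatorname{Log}^{(R)}(2^K)/V.
$$
*Draw $k$ uniformly from $\{K+1,\dots,2K\}$. Given $k$, let the $\theta_i$ be independent, equal to $\mu_k=2^k\epsilon$ with probability $q_k=4^{-k}$ and to $0$ otherwise. Consider a strategy with at most $R+1$ batches and $\mathbf E_0T\le V$. Then every estimator $\hat\theta$, even one that is told $k$ after sampling, satisfies*
$$
\mathbf E\big[\mu_k^2\,\#\{i:\hat\theta_i\ne\theta_i\}\big]\ge n\epsilon^2/8.
$$

*Proof.* Write $P_k$ for the law given $k$. Put $A=2^K$ and $\ell=\operatorname{Log}^{(R)}A\le K$.

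*Step 1: The first $R$ batches miss the signal.* Primes refer to the seed and the first $R$ batches, or to the whole history if $R=\infty$. Let $\psi(x)=x-\log(1+x)$. By (14) and $\mathbf E_0L_i'(\mu_k)=1$,
$$
KL(P_0'\|P_k')=\sum_i\mathbf E_0\,\psi\big(q_k(L_i'(\mu_k)-1)\big).
$$
Write $L=L_i'(\mu_k)$. On $\{L>A\}$ we use $\psi(q_k(L-1))\le q_kL$. On $\{L\le A\}$ we use $\psi(x)\le x^2$ for $x\ge-1/2$, together with
$$
(L-1)^2\le4A(\sqrt L-1)^2,\qquad \mathbf E_0(\sqrt L-1)^2=2\mathbf E_0(1-\sqrt L)\le-\mathbf E_0\log L\le\frac{\mu_k^2}2\mathbf E_0T_i.
$$
Since $q_k=\epsilon^2\mu_k^{-2}$, Lemma 3 gives
$$
\sum_{k=K+1}^{2K}KL(P_0'\|P_k')\le\frac{C\epsilon^2V}\ell+2A\epsilon^2V\sum_{k>K}4^{-k}\le\frac{(C+1)\epsilon^2V}\ell=(C+1)c_1K.
$$
Choose $c_1$ so that this is at most $K/64$. Then for at least half of the values of $k$ the divergence is at most $1/32$, and so $TV(P_0',P_k')\le1/8$. Fix such a $k$, and write $q=q_k$ and $\mu=\mu_k$.

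The queries of the last batch are determined by the seed and the first $R$ batches. So is the event $E=\{T\le8V\}$. Markov's inequality gives $P_0(E)\ge7/8$, and hence $P_k(E)\ge3/4$.

*Step 2: Many nonzero arms are queried too rarely.* Let $F_i=\{T_i\le\mu^{-2}\}$. On $E$, the number of $F_i$ that fail is at most
$$
8V\mu^2\le8K^24^k\le nq/16,
$$
because $128K^2\,16^k\le2^{9K}\le n$.

The number $X$ of nonzero means is binomial, with mean $nq\ge256$. Thus $\mathbf E_k[X\mathbf 1_E]\ge\frac34nq-\sqrt{nq}\ge\frac{11}{16}nq$. It follows that
$$
\sum_iq\,P^{i,1}(F_i)=\sum_iP_k\{\theta_i=\mu,\ F_i\}\ge nq/2. \tag{19}
$$

*Step 3: These arms cannot be estimated.* By (15), with $L_i=L_i(\mu)$,
$$
P_k\{\hat\theta_i\ne\theta_i\}\ge\mathbf E^{i,0}\min\{1-q,\,qL_i\}\ge q\,P^{i,1}\{L_i\le1/(2q)\}.
$$
We have $L_i^2=L_i(2\mu)e^{\mu^2T_i}$ and $\mathbf E^{i,0}L_i(2\mu)=1$. Hence
$$
P^{i,1}\{F_i,\ L_i>1/(2q)\}\le2q\,\mathbf E^{i,0}[L_i^2\mathbf 1_{F_i}]\le2eq.
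$$
By (19), the expected number of errors is at least $nq/2-2enq^2\ge nq/4$. Multiply by $\mu^2=\epsilon^2/q$, and recall that at least half of the values of $k$ qualify. ∎

### B. From arms to spatially sparse functions

Fix a nonzero $g\in C_c^\infty((0,1)^d)$ with $0\le g\le1$. Given non-overlapping cells $B_i\subseteq\mathbb I^d$ of side $h$ with lower corners $a_i$, put
$$
g_i(x)=g\Big(\frac{x-a_i}h\Big),\qquad f_\theta=\sum_i\gamma(\theta_i)\,g_i.
$$
For Gaussian noise we take $\gamma(t)=t$. For responses in $\{-1,1\}$ we take $\gamma(t)=2\Phi(t)-1$, where $\Phi$ is the standard normal distribution function. In both cases $t/2\le\gamma(t)\le t$ on $[0,1]$. We record three facts.

*Smoothness.* Suppose $0\le\theta_i\le c_gh^r$ for all $i$. The derivatives of $f_\theta$ of orders $u$ and $u+1$ are then bounded by $Cc_gh^v$ and $Cc_gh^{v-1}$. For a small constant $c_g\le1$ this gives $f_\theta\in Lip^{(r,c_0)}$ and $\|f_\theta\|_\infty\le1$.

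*Simulation.* A response at a point $x$ in the interior of $B_i$ can be produced from one query $Y\sim\mathcal N(\theta_i,1)$ and the seed.

- For Gaussian noise, return $g_i(x)Y+\sqrt{1-g_i(x)^2}\,Z$, with $Z$ an independent standard normal variable.
- For binary responses, return $\operatorname{sign}Y$ with probability $g_i(x)$, and a fair sign otherwise.

All other responses are pure noise and come from the seed. So every scheme yields a strategy with no more batches.

*Rounding.* If $\theta_i\in\{0,\mu\}$ with $\mu\le1$, let $\hat\theta_i\in\{0,\mu\}$ minimize $\|\hat f-\gamma(\hat\theta_i)g_i\|_{L^2(B_i)}$. By the triangle inequality,
$$
\|\hat f-f_\theta\|^2_{L^2(B_i)}\ge c\,\mu^2h^d\,\mathbf 1\{\hat\theta_i\ne\theta_i\}. \tag{20}
$$

The last lemma shows that, when the support is unknown, a typical empty cube receives only its proportional share of the samples.

**Lemma 5.** *Take $G$ non-overlapping congruent cubes in $\mathbb I^d$, each cut into $n$ cells, and let $1\le s'\le G$. Let $\pi$ be a finitely supported distribution of $\theta\in[0,1]^n$. Suppose that for $f_\theta$ placed in a single cube $Q$, every strategy with at most $R+1$ batches and $\mathbf E_0T\le8m/G$, followed by any estimator, has*
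$$
\mathbf E_{\theta\sim\pi}\|\hat f-f_\theta\|^2_{L^2(Q)}\ge\Delta.
$$
*Then every scheme with $R+1$ batches and $m$ samples has risk at least $s'\Delta/4$ at some sum of at most $s'$ such functions, placed in distinct cubes.*

*Proof.* Form $s'$ disjoint groups of $D=\lfloor G/s'\rfloor$ cubes, so that $s'D\ge G/2$. Independently, leave each group empty with probability $1/2$. Otherwise *occupy* one uniformly chosen cube of the group by $f_\theta$, with $\theta\sim\pi$.

Let $b_Q$ be the expected number of samples in the interior of $Q$, given that the group of $Q$ is empty. It is at most twice the unconditional expectation, so $\sum_Qb_Q\le2m$. Hence at least $s'D/2$ cubes have $b_Q\le4m/(s'D)\le8m/G$.

Fix such a cube $Q$. Generate the other groups and their responses from the seed, and set the function to $0$ on the rest of the group of $Q$. The scheme becomes a strategy for $Q$ with $\mathbf E_0T\le b_Q$. So the expected squared error on $Q$, given that $Q$ is occupied, is at least $\Delta$.

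Each cube in a group is occupied with probability $1/(2D)$. The average risk is therefore at least $(s'D/2)\,\Delta/(2D)=s'\Delta/4$. ∎

### C. Proofs of the main results

*Proof of the lower bounds in Proposition 1.* We use Assouad's method [17]. Fix $s$ cubes. Suppose that, for every $f$ supported on them, their interiors receive at most $m'$ samples in expectation, where $m'\ge\delta N^{2r+d}$.

Cut each cube into $J^d$ cells, with $J=\lceil(m'/\delta)^{1/(2r+d)}/N\rceil$. The cells have side $h\asymp(\delta/m')^{1/(2r+d)}$, and their number is $n=\delta h^{-d}\ge m'h^{2r}$. Let the $\theta_i$ be independent and uniform on $\{0,\mu\}$, with $\mu=c_gh^r/2$.

By (15), the average over $i$ of $KL(P^{i,0}\|P^{i,1})$ is at most $\mu^2m'/n\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation is at most $1/2$. Every estimator thus makes at least $n/4$ errors in expectation. By (20), the risk is at least
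$$
c\,n\mu^2h^d\ge c\,\delta(\delta/m')^\beta.
$$
For (a), take $m'=m$. With one batch the design does not depend on $f$, so some $s$ cubes receive at most $m'=\delta m$ samples in expectation. This gives (b). ∎

*Proof of the lower bounds in Theorems 1 and 2.* We divide the proof into two steps.

*Step 1: One amplitude.* Let
$$
j=\max\big\{1,\lfloor\min\{s^{1/d},\,Nm^{-1/(2r+d)}\}\rfloor\big\},\qquad h=j/N.
$$
Take $G=\lfloor N/j\rfloor^d\asymp h^{-d}$ non-overlapping cubes of side $h$, each a union of $j^d$ cubes of the original partition. Let $s'=\min\{G,\lfloor s/j^d\rfloor\}$. Then $s'j^d\le s$ and $s'h^d\asymp\delta$.

Apply Lemma 5 with $n=1$, $R=\infty$, and $\pi$ uniform on $\{0,\mu\}$, where $\mu^2=\min\{c_g^2h^{2r},G/(8m)\}$. The resulting functions lie in $\mathcal F$. By (15), the divergence between the two hypotheses is at most $1/2$, so the error probability is at least $1/4$. By (20) we may take $\Delta=c\mu^2h^d$. Hence
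$$
\mathcal E_\infty\ge c\,\delta\min\{h^{2r},\,h^{-d}/m\}.
$$

If $\kappa\le1$, then $h\asymp\min\{\delta^{1/d},m^{-1/(2r+d)}\}$ and $h^{2r}\le h^{-d}/m$. This proves the first line of (5). If $\kappa\ge1$, then $h=1/N$, and we get $\mathcal E_{R+1}\ge\mathcal E_\infty\ge cs/m$.

*Step 2: Many amplitudes.* Let $\kappa\ge1$ and $1\le R\le\infty$. We claim that
$$
\mathcal E_{R+1}\ge c\,\frac sm\operatorname{Log}\kappa\operatorname{Log}^{(R)}\kappa. \tag{21}
$$
For bounded $\kappa$ this follows from Step 1. So we may assume that
$$
K=\Big\lfloor\frac{\log_2\kappa}{18r+5}\Big\rfloor
$$
satisfies $K\ge15$ and $K^22^{-K}\le c_g^2$.

Cut each of the $G=N^d$ original cubes into $n=2^{9Kd}$ cells of side $h=2^{-9K}/N$. Let $\pi$ be the distribution in Lemma 4 with $V=8m/N^d$. Its largest amplitude satisfies
$$
\mu_{2K}^2=16^K\epsilon^2\le\frac{16^KK^2N^{-2r}}\kappa\le K^22^{-K}h^{2r}\le c_g^2h^{2r}.
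$$
So sums of at most $s$ of the functions $f_\theta$, placed in distinct cubes, lie in $\mathcal F$.

By Lemma 4 and (20), the hypothesis of Lemma 5 holds with
$$
\Delta=c\,h^dn\epsilon^2=c\,N^{-d}\epsilon^2\asymp\frac{K\operatorname{Log}^{(R)}(2^K)}m.
$$
We have $\operatorname{Log}\kappa\le C\operatorname{Log}(2^K)\le CK$, and then (4) gives $\operatorname{Log}^{(R)}\kappa\le C\operatorname{Log}^{(R)}(2^K)$. Lemma 5 with $s'=s$ now yields (21).

Finally, Proposition 1(a) gives $\mathcal E_{R+1}\ge c\,\delta(\delta/m)^\beta$. Averaging this with (21) proves the lower bound in (6) and, for $R=\infty$, the lower bound in the second line of (5). This completes the proofs of Theorems 1 and 2. ∎
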